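# A criterion for counting cycles of unknown shape in functional time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the number of cycles in a functional time series when neither their periods nor their shapes are known. Harmonics, combination frequencies and aliases are not counted as new cycles. We propose a criterion based on the maximum of the residual periodogram, and prove that it is consistent for every Hölder continuous shape and every Diophantine frequency vector. Neither condition can be dropped. We then determine, up to logarithmic factors and for all $r$ and $s$, the smallest amplitude at which a further cycle can be recognized beside $r$ cycles of smoothness $s$. If $s>\max(r/2,2/3)$, this amplitude is Fisher's threshold for a single sinusoid, with the same constant in Gaussian white noise. Below the critical smoothness it is larger by a power of the sample size. The criterion attains the threshold in every regime.

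## 1 Introduction

A functional time series often arises by cutting a long record into segments of equal length. A first question about such data is how many periodic phenomena drive them. Sagawa, Liu and Patilea (2026) address it with an information criterion for the number of sinusoids in a trigonometric regression.

Their temperature analysis shows that the number of sinusoids can differ from the number of cycles. Monthly segments from Kyoto yield periodicities of twelve, six and four months, which are three harmonics of one annual cycle. Segments of 273 days yield a periodicity of three years, located where aliasing places that same annual cycle (Section 5). In general, one cycle of unknown shape produces infinitely many spectral lines, and aliasing can spread them densely over the frequency circle. A new peak may thus be a new cycle, or only a high harmonic of an old one.

In this paper we count the cycles themselves. The mean at time $t$ is $G(t\theta_1,\dots,t\theta_d)$, where $G$ is an unknown function, periodic in each argument. The target is the smallest $d$ for which such a representation exists.

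The choice of the number of sinusoids was studied by Quinn (1989), Wang (1993) and Kavalieris and Hannan (1994). Tests for periodicity in functional data were given by Hörmann, Kokoszka and Nisol (2018) and by Cerovecki, Characiejus and Hörmann (2023). For unknown shapes, Hall, Reimann and Rice (2000) and Vogt and Linton (2014) estimate a single period. Closest to our model are Hall and Yin (2003) and Gassiat and Lévy-Leduc (2006), who estimate the periods in a sum of a given number of periodic functions. The former also point out links with number theory. Numerical and topological methods for quasi-periodic signals appear in Das et al. (2017) and Gakhar and Perea (2021). We know of no consistency theorem or detection threshold for the number of cycles when the shapes are unknown.

Two known obstacles stand in the way. Deciding whether two frequencies are rationally related resembles deciding whether a mean is rational, which cannot be done for all parameter values (Cover, 1973; Dembo and Peres, 1994). Moreover, for processes with pure point spectrum and merely measurable shapes, no nonconstant isomorphism invariant can be estimated consistently (Gutman and Hochman, 2008, extending Ornstein and Weiss, 2007).

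We make three contributions. First, we construct a consistent estimator of the number of cycles. It needs no bound on that number, no knowledge of the smoothness and no principal components. Second, we show that its two conditions on the signal cannot be removed. Third, we find the detection threshold for an additional cycle at every smoothness and every number of cycles, and show that the criterion attains it. Most of the work lies in this last result.

Section 2 describes the model and Section 3 the criterion. Section 4 gives the detection threshold, and Section 5 treats segmented records. Section 6 concludes. The main proofs are in the appendices.

## 2 Quasi-periodic regression models

Let $\mathcal H=L^2([0,1])$, complexified when necessary. Put $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$. For $x\in\mathbb T$, $|x|$ is the distance from $0$. For vectors, $|\cdot|$ is the maximum over coordinates. If $k\in\mathbb Z^d$ and $\theta\in\mathbb T^d$, then $k\cdot\theta$ is an element of $\mathbb T$. We observe

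$$
Y_t=S_t+X_t,\qquad S_t=G(t\theta),\qquad t=1,\dots,N. \tag{2.1}
$$

Here $G:\mathbb T^d\to\mathcal H$ is Hölder continuous with some positive exponent, and $\{X_t\}$ is a zero-mean stationary process in $\mathcal H$.

The **number of cycles** $r_0$ is the least $d$ for which the infinite sequence $(S_t)$ has such a representation. A constant signal has $r_0=0$. A trigonometric polynomial $G$ gives a trigonometric regression.

The number $r_0$ can be read from the spectrum. Let $b(x)=\lim_N N^{-1}\sum_{t\le N}S_te(-tx)$, and let $\Lambda\subset\mathbb T$ be the group generated by $\{x:b(x)\ne0\}$.

**Lemma 2.1.** *The least number of generators of $\Lambda$ is $r_0$.*

**Assumption 2.2 (Diophantine frequencies).** There are $c,B>0$ such that, for every nonzero $k\in\mathbb Z^d$, either $k\cdot\theta=0$ or $|k\cdot\theta|\ge c|k|^{-B}$.

This holds for all rational vectors, all algebraic vectors and almost all vectors. Exact relations between the frequencies are allowed.

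To measure smoothness, let $E_K(G)$ be the uniform distance from $G$ to the trigonometric polynomials with frequencies $|k|<K$. Define

$$
\|G\|_s=\max\Big\{\|G\|_\infty,\ \sup_{K\ge1}K^sE_K(G)\Big\}.
$$

This is the Hölder–Zygmund norm, and it is nondecreasing in $s$. By Jackson's theorem, it is finite if $G$ is Hölder of order $s$. The same theorem gives $E_K(G)\le C_{d,n}K^{-n}\max_{|j|_1=n}\|\partial^jG\|_\infty$ for smooth $G$. In terms of Fourier coefficients,

$$
\|G\|_s\le\sum_k\|\widehat G(k)\|\max(1,|k|)^s. \tag{2.2}
$$

The signals with at most $d$ cycles form the classes

$$
\mathcal F_d(s,L)=\{(G(t\theta))_{t\le N}:\ \theta\in\mathbb T^d,\ \|G\|_s\le L\},
$$

which increase with $d$. They place no restriction on $\theta$.

Fix $\varepsilon_0>0$, and let $w(u)=\exp[-\varepsilon_0/\{u(1-u)\}]$ on $(0,1)$ and $w=0$ elsewhere. Its Fourier transform satisfies $|\widehat w(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. The constant $c_w=\int w^2/(\int w)^2$ tends to $1$ as $\varepsilon_0\to0$. Put $w_t=w(t/N)/\sum_jw(j/N)$ and

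$$
W(x)=\sum_tw_te(tx),\qquad Df(x)=\sum_tw_tf_te(-tx),\qquad \|f\|_*=\sup_x\|Df(x)\|.
$$

Up to normalization, $\|f\|_*^2$ is the maximum of the tapered periodogram of $f$. Throughout,

$$
L_N=\log N,\qquad h=L_N^3/N .
$$

Poisson summation gives

$$
\sup_{|x|\ge h}|W(x)|=O(N^{-B})\quad\text{for every }B>0. \tag{2.3}
$$

**Assumption 2.3 (Noise level).** The sequence $\tau_N\to0$ satisfies $P(\|X\|_*<\tau_N)\to1$.

Write $\Gamma_t=E[\langle X_0,\cdot\rangle X_t]$, and let $\|\cdot\|_1$ be the trace norm.

**Lemma 2.4.**

*(i) Suppose that $E\|\sum_tc_tX_t\|^q\le C(\sum_tc_t^2)^{q/2}$ for some $q>2$ and all real $c_t$. Then $\|X\|_*=O_p(N^{1/q-1/2})$, so Assumption 2.3 holds with $\tau_N=1/\log N$.*

*(ii) Suppose that $X$ is Gaussian and $\sum_t\|\Gamma_t\|_1<\infty$. Put $\bar\sigma^2=\sup_x\|\sum_t\Gamma_te(-tx)\|_{\rm op}$. Then Assumption 2.3 holds with $\tau_N=\kappa\sqrt{\log N/N}$ for every $\kappa>\bar\sigma\sqrt{c_w}$.*

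Part (i) covers linear processes with summable coefficients and independent innovations having more than two moments.

The next two lemmas are deterministic. The first says that a high peak must come from a combination frequency of low order.

**Lemma 2.5.** *Fix $d$ and $s_0$, and let $N$ be large. Let $f_t=G(t\theta)$ with $\theta\in\mathbb T^d$, $\|G\|_s\le L$ and $0<s\le s_0$. Let $1\le K\le N$ and $x\in\mathbb T$.*

*(i) If $|k\cdot\theta-x|>h$ for all $|k|<K$, then $\|Df(x)\|\le5LK^{-s}$.*

*(ii) If the same holds for all $|k|<K$ except possibly one vector $k^*$, then*

$$
\|Df(x)-\widehat G(k^*)W(k^*\cdot\theta-x)\|\le5LK^{-s}.
$$

The second says that two peaks of nearly the same form have nearly the same position.

**Lemma 2.6.** *There is a constant $C$ such that the following holds for large $N$. If $b,b'\in\mathcal H$, $|\mu'-\mu|\le h$ and*

$$
\|bW(\mu-x)-b'W(\mu'-x)\|\le\epsilon\quad\text{whenever }|x-\mu|\le2h,
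$$

*then $\|b\|\min(1,N|\mu'-\mu|)\le C\epsilon$.*

## 3 Sample-based selection of the number of cycles

For a smoothness level $s$, we propose the criterion

$$
\varphi(d)=\inf_{f\in\mathcal F_d(s,L_N)}\|Y-f\|_*,\qquad \hat r=\min\{d\ge0:\varphi(d)<\tau_N\}. \tag{3.1}
$$

**Algorithm 1.** Set $d=0$.

- *Step 1.* Minimize the largest residual periodogram ordinate over $\theta\in\mathbb T^d$ and $\|G\|_s\le L_N$, to obtain $\varphi(d)$. For each $\theta$ this is a convex problem in $G$.
- *Step 2.* If $\varphi(d)<\tau_N$, output $\hat r=d$. Otherwise increase $d$ by one and return to Step 1.

The principle of choosing the simplest model whose residuals look like noise is that of Donoho (1988) and Davies and Kovac (2001). Juditsky and Nemirovski (2015) use the uniform norm of the Fourier transform of residuals to test hypotheses on sums of sinusoids. The principle gives at once, for every $N$ and $d$,

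$$
\sup_{S\in\mathcal F_d(s,L_N)}P_S(\hat r>d)\le P(\|X\|_*\ge\tau_N). \tag{3.2}
$$

The difficulty is underestimation, since the harmonics of a few cycles can come close to any frequency.

**Theorem 3.1.** *Take $s=(\log N)^{-1/2}$ in (3.1). In model (2.1), under Assumptions 2.2 and 2.3, $P(\hat r=r_0)\to1$. More precisely, there is a deterministic $N_0$ such that $\hat r=r_0$ whenever $N\ge N_0$ and $\|X\|_*<\tau_N$.*

With $\tau_N=1/\log N$, this estimator uses no information about the signal or the noise level.

For lower bounds we need some randomness in the noise.

**Assumption 3.2.** We have $X_t=\sigma\xi_t\omega+X_t'$, where $\sigma>0$, $\|\omega\|=1$, and the $\xi_t$ are independent standard normal variables, independent of $X'$.

**Theorem 3.3.** *Under Assumption 3.2, let $\tilde r$ be any estimator that is consistent for all signals in (2.1) satisfying Assumption 2.2.*

*(i) For a residual set of $\theta\in\mathbb T^2$, the signal $(\cos2\pi t\theta_1+\cos2\pi t\theta_2)\omega$ has two cycles, but $\limsup_NP(\tilde r\le1)=1$.*

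*(ii) Let $\theta\in\mathbb T$ be irrational and Diophantine. For a residual set of continuous $g:\mathbb T\to\mathbb R$, the signal $g(t\theta)\omega$ gives $\limsup_NP(\tilde r\ge2)=1$.*

So Assumption 2.2 cannot be dropped, and Hölder continuity cannot be weakened to continuity. These two statements adapt the obstacles of Cover and of Gutman and Hochman to our model.

## 4 Local alternatives

We now ask how strong a new cycle must be before it can be told from the harmonics of the others. Fix $r\ge1$ and $s>0$, and consider

$$
S_t=G(t\theta)+a_NG_1(t\theta,t\lambda),\qquad 0<a_N\to0. \tag{4.1}
$$

The shapes $G$ on $\mathbb T^r$ and $G_1$ on $\mathbb T^{r+1}$ are fixed and have finite $\|\cdot\|_s$ norms. We assume that $\widehat G(\ell_i)\ne0$ for linearly independent $\ell_1,\dots,\ell_r\in\mathbb Z^r$. We also assume that $\widehat G_1(\ell,n)\ne0$ for some $\ell\in\mathbb Z^r$ and $n\neq0$.

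The frequencies $(\theta,\lambda)$ are uniform on $\mathbb T^{r+1}$ and independent of the noise. The conclusions therefore hold outside a set of frequencies whose measure tends to zero. For large $N$ there are almost surely $r+1$ cycles.

Put $s_r=\max(r/2,2/3)$ and

$$
\gamma(s,r)=
\begin{cases}
\dfrac12, & s\ge s_r,\\[2mm]
\dfrac sr, & 1\le s<r/2,\\[2mm]
\dfrac{s}{r+1-s}, & r\ge2,\ s<1,\\[2mm]
\min\Big\{\dfrac{3s}4,\ \dfrac{2s}{4-3s+s^2}\Big\}, & r=1,\ s<2/3.
\end{cases}
$$

**Theorem 4.1.** *Let $\sum_t\|\Gamma_t\|_1<\infty$, and let Assumption 2.3 hold with $\tau_N=\kappa\sqrt{\log N/N}$. Use the smoothness $s$ in (3.1). There is a constant $C=C(r,s)$ such that $P(\hat r=r+1)\to1$ in each of the following cases:*

*(i) $a_N\ge N^{-\gamma(s,r)}(\log N)^C$;*

*(ii) $s>s_r$ and $\liminf_N a_N\|\widehat G_1(\ell,n)\|/\tau_N>1$.*

**Theorem 4.2.** *Under Assumption 3.2, take $G=g\omega$ with $g\in C^\infty(\mathbb T^r)$, take $G_1(x,y)=\omega\cos2\pi y$, and fix $L>\|G\|_s$. There is a constant $C=C(r,s)$ such that every estimator $\tilde r$ satisfies, in model (4.1),*

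$$
P(\tilde r>r)\le\sup_{f\in\mathcal F_r(s,L)}P_f(\tilde r>r)+o(1)
$$

*in each of the following cases:*

*(i) $a_N\le N^{-\gamma(s,r)}(\log N)^{-C}$;*

*(ii) $\limsup_Na_N\sqrt{N/\log N}<2\sigma$.*

Thus any estimator that avoids overestimation on $\mathcal F_r(s,L)$, as $\hat r$ does by (3.2), misses the new cycle below $N^{-\gamma}$. Combining the two theorems with Lemma 2.4(ii), and letting $c_w$ approach $1$, gives the exact constant.

**Corollary 4.3.** *Let the $X_t$ be independent and Gaussian, and let $(\sigma^2,\omega)$ be the leading eigenpair of $\Gamma_0$. Take $G,G_1$ as in Theorem 4.2, $s>s_r$ and $a_N=c\sigma\sqrt{\log N/N}$. If $c>2$, then $P(\hat r=r+1)\to1$ for suitable $\varepsilon_0$ and $\kappa$. If $c<2$, then $P(\tilde r>r)\to0$ for every estimator whose probability of exceeding $r$ tends to zero uniformly on $\mathcal F_r(s,L)$.*

This is also the threshold of Fisher's (1929) test for one sinusoid in pure noise. Above the critical smoothness, the other $r$ cycles cost nothing to first order, although their periods and shapes are unknown.

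**Remark 4.4.** Three mechanisms hide a cycle when $s<s_r$.

- For the exponent $s/r$, a small change of shape interpolates the new cycle at the $N$ sampled points.
- For the exponent $3s/4$, a frequency shift too small to be seen in the noise moves a high harmonic onto $\lambda$.
- For the other two exponents, the frequencies are shifted until some combination $q\cdot\theta'$ equals $1/(2N)$. Its phase then records the time $t/N$, and the shape can use this information to cancel the drift caused by the shift.

The first and third mechanisms reproduce the signal exactly, so they apply even without noise.

## 5 Segmented records

Suppose that a record has mean $g(z\nu)$ at time $z\in\mathbb R$. Here $\nu\in\mathbb R^r$ has rationally independent coordinates, and $g$ is a Hölder function on $\mathbb T^r$ whose Fourier support generates $\mathbb Z^r$. Segments of length $m$ have mean $S_t(u)=g(m(t+u)\nu)$. This is model (2.1) with $\theta=m\nu$ modulo $1$.

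**Proposition 5.1.** *We have $r_0=r$, unless $m\,k\cdot\nu$ is an integer for some primitive $k\in\mathbb Z^r$. In that case $r_0=r-1$.*

*Proof.* The coefficient $b(x)$ is the sum of the functions $u\mapsto\widehat g(k)e(mu\,k\cdot\nu)$ over those $k$ with $k\cdot\theta=x$. Their frequencies differ by nonzero integers, so they are orthogonal and cannot cancel. Hence $\Lambda\cong\mathbb Z^r/\mathcal K$, where $\mathcal K=\{k:m\,k\cdot\nu\in\mathbb Z\}$.

The map $k\mapsto m\,k\cdot\nu$ embeds $\mathcal K$ in $\mathbb Z$. So either $\mathcal K=0$, or $\mathcal K$ is generated by $j\ge1$ times a primitive vector. In the second case $\Lambda\cong\mathbb Z^{r-1}\times\mathbb Z/j\mathbb Z$. Now apply Lemma 2.1. ∎

Segmentation therefore never creates a cycle. It removes one only when that cycle is absorbed into the mean curve.

Consider the temperature results of Sagawa, Liu and Patilea in this light. For $m=30$ and a year of 360 days, the annual cycle has angular frequency $2\pi/12=0.524$. The other reported frequencies, $1.05$, $1.57$ and $5.24$, are multiples of it.

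For $m=273$, the annual cycle has frequency $273/365.25\equiv-0.2526$ modulo $1$, that is, angular frequency $1.587$ up to sign. With 40 curves, the nearest Fourier frequency is $1.571$. This is the reported value, which they interpret as a three-year El Niño cycle. One annual cycle thus accounts for every temperature frequency in their two tables. This calculation uses the published estimates; we have not reanalysed the data.

## 6 Conclusion

The number of cycles of unknown shape can be estimated consistently, under conditions that cannot be dropped. The detection threshold for a further cycle has the exponent $\gamma(s,r)$, and it leaves Fisher's threshold at $s=\max(r/2,2/3)$.

The results are theoretical, and we report no simulations. Algorithm 1 requires a search over $\mathbb T^d$, and Theorem 4.1 requires $s$ to be specified. The logarithmic factors for $s\le s_r$ remain open.

## A Proofs of the lemmas

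**Proof of Lemma 2.1.** Uniform approximation of $G$ by trigonometric polynomials shows that $b$ exists and vanishes outside $\{k\cdot\theta:k\in\mathbb Z^d\}$. Thus $\Lambda$ is a subgroup of a quotient of $\mathbb Z^d$, and it needs at most $d$ generators.

Conversely, let $\theta'_1,\dots,\theta'_n$ generate $\Lambda$, and write $\theta'=M\theta$ with an integer matrix $M$. Let $T$ and $T'$ be the closures of $\{t\theta\}$ and $\{t\theta'\}$. They are closed subgroups of tori, and $M$ maps $T$ onto $T'$.

The Fourier coefficients of $G|_T$ are the $b(x)$, which are supported on $\Lambda$. Hence $G=G'\circ M$ on $T$ for some function $G'$ on $T'$. A surjective homomorphism of compact Lie groups has smooth local sections, so $G'$ is Hölder. Extend $G'$ to $\mathbb T^n$ by a tubular neighbourhood and a smooth cutoff. Then $S_t=G'(t\theta')$. ∎

**Proof of Lemma 2.4.** Bernstein's inequality gives $\sup_x\|(DX)'(x)\|\le2\pi N\|X\|_*$. So $\|X\|_*$ is at most twice the maximum of $\|DX\|$ over a grid of $O(N)$ points. At each point, $E\|DX(x)\|^q=O(N^{-q/2})$. This proves (i).

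For (ii), view $Z=DX(x)$ as a Gaussian element of the real space $\mathcal H\oplus\mathcal H$. We have $E\|Z\|^2=O(1/N)$. Its inner product with a unit vector $(g_1,g_2)$ is $\sum_tw_t\langle X_t,g_1\cos2\pi tx-g_2\sin2\pi tx\rangle$, whose variance is at most

$$
v(x)=\frac{\bar\sigma^2}2\Big\{\sum_tw_t^2+\Big|\sum_tw_t^2e(2tx)\Big|\Big\}.
$$

This is $(1+o(1))\bar\sigma^2c_w/(2N)$ if $|2x|\ge h$, and at most twice that otherwise. Borell's inequality states that $P(\|Z\|>E\|Z\|+y)\le\exp\{-y^2/(2v(x))\}$.

Apply it on a grid of mesh $1/(NL_N)$, where only $O(L_N^4)$ points have $|2x|<h$. For any $\kappa'>\bar\sigma\sqrt{c_w}$, the grid maximum is below $\kappa'\sqrt{L_N/N}$ with probability tending to one. By Bernstein's inequality, the grid maximum is at least $(1-o(1))\|X\|_*$. ∎

**Proof of Lemma 2.5.** Choose a polynomial $P$ with frequencies $|k|<K$ and $\|G-P\|_\infty\le2LK^{-s}$. Then $\|\widehat P(k)-\widehat G(k)\|\le2LK^{-s}$ for every $k$, and

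$$
\Big\|Df(x)-\sum_k\widehat P(k)W(k\cdot\theta-x)\Big\|\le2LK^{-s}.
$$

There are at most $(2N+1)^d$ terms, and each coefficient has norm at most $3L$. By (2.3), the terms with $|k\cdot\theta-x|>h$ contribute at most $LN^{-s_0}\le LK^{-s}$. This proves (i). For (ii), replace $\widehat P(k^*)$ by $\widehat G(k^*)$. ∎

**Proof of Lemma 2.6.** Put $U=|W|$, $\Delta=|\mu'-\mu|$ and $y=\max\{\Delta,1/(8N)\}$. The function $U$ is even. The term containing $b'$ therefore has the same norm at $x=\mu'+y$ and at $x=\mu'-y$, so

$$
\|b\|\,|U(y-\Delta)-U(y+\Delta)|\le2\epsilon .
$$

If $\Delta\le1/(8N)$, then

$$
U^2(y-\Delta)-U^2(y+\Delta)=2\sum_{t,j}w_tw_j\sin\{2\pi(t-j)y\}\sin\{2\pi(t-j)\Delta\}\ge cN\Delta,
$$

because all the angles lie in $[-\pi/4,\pi/4]$ and $\sum w_tw_j(t-j)^2\ge cN^2$. Since $U\le1$, the claim follows in this case.

If $\Delta>1/(8N)$, the difference is $1-U(2\Delta)$. It is bounded below, because $U(x)=|\widehat w(Nx)|/\widehat w(0)+o(1)$ uniformly for $|x|\le1/2$, and $\sup_{|\xi|\ge1/4}|\widehat w(\xi)|<\widehat w(0)$. ∎

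## B Proofs of Theorems 3.1 and 3.3

**Proof of Theorem 3.1.** Suppose that $\|X\|_*<\tau_N$. For large $N$ we have $S\in\mathcal F_{r_0}(s,L_N)$, so $\hat r\le r_0$.

Suppose that $\varphi(d)<\tau_N$ for some $d<r_0$. Then some $f_t=G'(t\theta')$ in $\mathcal F_d(s,L_N)$ satisfies $\|S-f\|_*<2\tau_N$. Fix generators $\lambda_1,\dots,\lambda_n$ of $\Lambda$ with $b(\lambda_j)\ne0$. Since $DS(\lambda_j)\to b(\lambda_j)$, we have $\|Df(\lambda_j)\|\ge c>0$ for large $N$.

Apply Lemma 2.5(i) with $K=(10L_N/c)^{1/s}=N^{o(1)}$. It yields $k_j\in\mathbb Z^d$ with

$$
|k_j|<K,\qquad |k_j\cdot\theta'-\lambda_j|\le h .
$$

Let $\mathcal R=\{z\in\mathbb Z^n:\sum_jz_jk_j=0\}$. By Cramer's rule, its linear span has a basis of integer vectors of size at most $n!K^n$. These vectors, together with the points of $\mathcal R$ in their fundamental parallelepiped, generate $\mathcal R$. So $\mathcal R$ has generators of size $N^{o(1)}$.

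For each such generator $z$,

$$
\Big|\sum_jz_j\lambda_j\Big|\le n|z|h=N^{-1+o(1)} .
$$

Each $\lambda_j$ is a fixed integer combination of the coordinates of $\theta$. By Assumption 2.2, the left side is either zero or at least $N^{-o(1)}$. Hence it is zero.

It follows that $k_j\mapsto\lambda_j$ extends to a homomorphism from a subgroup of $\mathbb Z^d$ onto $\Lambda$. Then $\Lambda$ needs at most $d$ generators, which contradicts Lemma 2.1. ∎

**Proof of Theorem 3.3.** For fixed $N$, Assumption 3.2 makes the law of the data continuous in total variation as the signal varies in the direction $\omega$.

(i) Let $U_n$ be the set of $\theta$ for which $P(\tilde r\le1)>1-1/n$ for some $N\ge n$. It is open. It contains every rational point, since there $\Lambda$ is finite and cyclic. Thus $\bigcap_nU_n$ is residual. So is the set where $1,\theta_1,\theta_2$ are rationally independent, and on that set $r_0=2$.

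(ii) Let $V_n$ be the set of $g\in C(\mathbb T)$ for which $P(\tilde r\ge2)>1-1/n$ for some $N\ge n$. It is open, and we show that it is dense.

Choose $\lambda$ so that $(\theta,\lambda)$ is Diophantine and $1,\theta,\lambda$ are rationally independent. Almost every $\lambda$ will do. Let $g$ be a nonconstant trigonometric polynomial and let $\epsilon>0$. The signal $\{g(t\theta)+\epsilon\cos2\pi t\lambda\}\omega$ has two cycles, so $P(\tilde r\ge2)>1-1/n$ for some $N\ge n$.

The points $t\theta$, $t\le N$, are distinct. Hence there is a continuous $g_1$ with $\|g_1\|_\infty\le\epsilon$ and $g_1(t\theta)=\epsilon\cos2\pi t\lambda$ at these points. Then $g+g_1\in V_n$. Baire's theorem completes the proof. ∎

## C Proof of Theorem 4.1

By (3.2), $P(\hat r>r+1)\to0$. Call $f_t=G'(t\theta')$ a *fit* if $f\in\mathcal F_r(s,L_N)$ and $\|Y-f\|_*<\tau_N$. We must show that, with probability tending to one, no fit exists.

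We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le L_N^{c}\,y$ for large $N$, with $c$ depending only on $r$ and $s$. The constant $C$ of the theorem is chosen after all these exponents. Put

$$
a=a_N,\qquad A=a^{-1/s},\qquad\rho=r+\max(1-s,0).
$$

Call the case $r=1$, $s<2/3$ *exceptional*. Outside it, $\gamma\le s/\rho$, and $s/\rho>1/2$ when $s>s_r$. So both hypotheses of the theorem give

$$
A^\rho\le NL_N^{-C\rho/s}. \tag{C.1}
$$

In the exceptional case $A\le N^{3/4}$. In all cases, $A^r/N$ is smaller than any negative power of $L_N$ that we shall need. Also $a\|\widehat G_1(\ell,n)\|\ge(1+\epsilon)\tau_N$ for some $\epsilon>0$.

**Step 1: the peaks of the signal.** Define

$$
\mu_0=\ell\cdot\theta+n\lambda,\qquad b_0=a\widehat G_1(\ell,n),
$$

$$
\mu_i=\ell_i\cdot\theta,\qquad b_i=\widehat G(\ell_i)+a\widehat G_1(\ell_i,0)\qquad(1\le i\le r).
$$

The frequency $\mu_0$ is uniform and independent of $\theta$. By union bounds, the following hold with probability tending to one:

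$$
|k\cdot\theta|\ge|k|^{-r}L_N^{-2}\qquad(k\in\mathbb Z^r,\ 0<|k|\le N^2), \tag{C.2}
$$

$$
|k\cdot(\theta,\lambda)|\ge|k|^{-r-1}L_N^{-2}\qquad(k\in\mathbb Z^{r+1},\ 0<|k|\le N^2),
$$

$$
|k\cdot\theta-\mu_0|>3h\qquad(k\in\mathbb Z^r,\ |k|<N^{1/r}L_N^{-6}).
$$

Since $E\|DX(\mu_0)\|^2=O(1/N)$, we may also assume that $\|DX(\mu_0)\|\le N^{-1/2}L_N^{1/4}=o(a)$ and that $\|X\|_*<\tau_N$. We work on the intersection of these events.

Apply Lemma 2.5 to $G$ with $K=N^{1/r}L_N^{-6}$, and to $G_1$ with $K=N^{1/(r+1)}L_N^{-6}$. For $0\le i\le r$ and $|x-\mu_i|\le2h$, this gives

$$
\|DS(x)-b_iW(\mu_i-x)\|\lesssim N^{-s/r}+aN^{-s/(r+1)}. \tag{C.3}
$$

In particular, the left side is $o(a)$.

**Step 2: the frequencies of a fit.** Let $f$ be a fit. By (C.3), $\|Df(\mu_0)\|\ge\|b_0\|-\tau_N-o(a)\ge ca$, and $\|Df(\mu_i)\|\ge c$ for $i\ge1$. Lemma 2.5(i) gives $k_0,\dots,k_r\in\mathbb Z^r$ with

$$
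|k_i\cdot\theta'-\mu_i|\le h,\qquad |k_0|\lesssim A,\qquad |k_i|\lesssim1\quad(i\ge1).
$$

Let $M$ and $M_0$ have rows $k_i$ and $\ell_i$, for $1\le i\le r$. Then $M\theta'=M_0\theta+\delta$, with $\delta\in\mathbb R^r$ and $|\delta|\le h$.

The matrix $M$ is nonsingular. Otherwise $z^\top M=0$ for a nonzero integer vector $z=O^*(1)$. Then $|z^\top M_0\theta|\lesssim1/N$, contrary to (C.2).

Put $J=\det M=O^*(1)$ and $k^\sharp=M_0^\top\operatorname{adj}(M)^\top k$. For every nonzero $k\in\mathbb Z^r$,

$$
0<|k^\sharp|\lesssim|k|,\qquad |J\,k\cdot\theta'-k^\sharp\cdot\theta|\lesssim|k|\,|\delta| . \tag{C.4}
$$

If $|\delta|\le\zeta$ for a deterministic $\zeta$, then $J\mu_0$ lies within $O^*(1/N+A\zeta)$ of $k_0^\sharp\cdot\theta$. There are $O^*(A^r)$ possible pairs $(J,k_0^\sharp)$. For each fixed $J\ne0$, $J\mu_0$ is uniform and independent of $\theta$. Hence

$$
P(\text{a fit with }|\delta|\le\zeta\text{ exists on our event})\lesssim A^r(1/N+A\zeta). \tag{C.5}
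$$

**Step 3: the accuracy of a fit.** The accuracy depends on the order of the first near-resonance of $\theta'$. Define

$$
R=\min\big\{N^{1/r},\ \min\{|k|:k\ne0,\ |k\cdot\theta'|\le4h\}\big\},
$$

$$
\mathcal E=R^{-s}+aN^{-s/(r+1)}+N^{-1/2}.
$$

We claim that

$$
N|\delta|\lesssim\mathcal E,\qquad aN|k_0\cdot\theta'-\mu_0|\lesssim\mathcal E. \tag{C.6}
$$

It suffices to show that $\|b_i\|N|k_i\cdot\theta'-\mu_i|\lesssim\mathcal E$ for each $i$.

If $\max(1,|k_i|)>R/2$, the bounds on $|k_i|$ give $\|b_i\|\lesssim R^{-s}$. The claim then follows from $Nh\lesssim1$.

Otherwise, let $|x-\mu_i|\le2h$. No $k\ne k_i$ with $|k|<R/2$ can satisfy $|k\cdot\theta'-x|\le h$, since $k-k_i$ would contradict the definition of $R$. Lemma 2.5(ii), (C.3) and $\|S-f\|_*<2\tau_N$ now give

$$
\|b_iW(\mu_i-x)-\widehat{G'}(k_i)W(k_i\cdot\theta'-x)\|\lesssim\mathcal E .
$$

Lemma 2.6 and $Nh\lesssim1$ prove the claim.

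**Step 4: the non-exceptional case.** We have $\mathcal E\lesssim R^{-s}+a$. Suppose that $R\le A$. Then $\mathcal E\lesssim R^{-s}$. Moreover $R<N^{1/r}$, so some $k$ with $|k|=R$ has $|k\cdot\theta'|\le4h$. By (C.2), (C.4) and (C.6),

$$
R^{-r}\lesssim|k^\sharp\cdot\theta|\lesssim(1+R^{1-s})/N .
$$

Thus $N\lesssim R^\rho\le A^\rho$, which contradicts (C.1) when $C$ is large.

Therefore $R>A$, and $|\delta|\lesssim A^{-s}/N$. By (C.5), a fit exists with probability $O^*(A^\rho/N)$. This tends to zero by (C.1).

**Step 5: the exceptional case.** Put

$$
\alpha=\frac2{4-3s+s^2},\qquad\beta=\frac{3-s}{4-3s+s^2}.
$$

For $0<s<1$, direct calculation gives

$$
\begin{gathered}
2\alpha=1+s\beta,\qquad(2-s)\beta=1+(1-s)\alpha,\qquad(1+s)\alpha+(2-2s)\beta=2,\\
\alpha<\beta<1,\qquad1+\alpha<2\beta,\qquad(2-s)\alpha<1+s/2 .
\end{gathered} \tag{C.7}
$$

The hypothesis of the theorem is $A\le N^{\min(3/4,\alpha)}L_N^{-C/s}$. Let $\mathcal E_0=N^{-s\beta}+aN^{-s/2}+N^{-1/2}$.

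Fits with $R^{-s}\le\mathcal E_0$ have $|\delta|\lesssim\mathcal E_0/N$. By (C.5), such a fit exists with probability

$$
O^*\big(AN^{-1}+A^2N^{-1-s\beta}+A^{2-s}N^{-1-s/2}+A^2N^{-3/2}\big).
$$

This tends to zero by (C.7), when $C$ is large.

Any other fit has $\mathcal E\le2R^{-s}$ and $R<N^\beta$. So $R$ is an integer $q$ with $|q\theta'|\le4h$. Hence $\theta'=p/q+O^*(1/(qN))$ for some $0\le p<q$. Since $r=1$, we have $J\theta'=\ell_1\theta+\delta$. Together with (C.6) and $|k_0\theta'-\mu_0|\le h$, this gives

$$
\Big|\frac{Jp}q-\ell_1\theta\Big|\lesssim\frac{q^{-s}}N,\qquad
\Big|\frac{k_0p}q-\mu_0\Big|\lesssim\frac{\min\{1,(A/q)^s\}+A/q}N .
$$

Fix $(J,p,q)$. The first condition has probability $O^*(q^{-s}/N)$. Given $\theta$, consider the probability that the second holds for some $|k_0|\lesssim A$.

- If $q\ge A$, then $\mu_0$ must lie within $O^*((A/q)^s/N)$ of one of $O^*(A)$ points.
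- If $q<A$, then $\mu_0$ must lie within $O^*(A/(qN))$ of one of at most $q$ points.

In both cases the probability is $O^*(A^{1+s}q^{-s}/N)$. Summing over $J$, $p$ and $q$, and using (C.7), we obtain the bound

$$
O^*\Big(\frac{A^{1+s}}{N^2}\sum_{q\le N^\beta}q^{1-2s}\Big)=O^*\big((A/N^\alpha)^{1+s}\big).
$$

This tends to zero when $C$ is large. ∎

## D Proof of Theorem 4.2

Write $a=a_N$, so that $S_t=\{g(t\theta)+a\cos2\pi t\lambda\}\omega$.

In Steps 1–4 we construct, for frequencies in a set of measure tending to one, a signal $G'(t\theta')$ with $r$ arguments and $\|G'-G\|_s\to0$. It lies in $\mathcal F_r(s,L)$ for large $N$. The law of its data will be within $o(1)$ of the law under $S$ in total variation, uniformly on that set. This gives the required inequality for the exponents below $1/2$. Step 5 treats case (ii), which includes case (i) when $\gamma=1/2$.

**Step 1: the exponent $s/r$.** Put $\epsilon=N^{-1/r}/L_N$. With probability at least $1-N(2\epsilon)^r\to1$, the points $t\theta$, $t\le N$, are at mutual distance at least $\epsilon$.

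Place disjoint smooth bumps of radius $\epsilon/2$ at these points. This gives a function $g_1$ with $g_1(t\theta)=a\cos2\pi t\lambda$, whose derivatives of order $j$ are $O(a\epsilon^{-j})$. Jackson's theorem, with an integer $j>s$, yields $E_K(g_1)\le Ca\min\{1,(K\epsilon)^{-j}\}$. Hence $\|g_1\|_s\le Ca\epsilon^{-s}$.

Take $G'=G+g_1\omega$ and $\theta'=\theta$. The two signals agree, and $\|G'-G\|_s\to0$ if $a\le N^{-s/r}L_N^{-s-1}$.

**Step 2: a construction from a resonance.** Suppose that $\theta'\in\mathbb T^r$ and $k,q\in\mathbb Z^r\setminus\{0\}$ satisfy

$$
q\cdot\theta'=\frac1{2N},\qquad\theta=\theta'+\delta,\qquad\lambda=k\cdot\theta'+\eta,
$$

where $\delta$ and $\eta$ are real and $N|\delta|,N|\eta|\le1$. Fix a smooth $\chi:\mathbb T\to\mathbb R$ with $\chi(z)=2z$ on $[0,1/2]$. Define

$$
G'(x)=\Big[g\big(x+N\delta\chi(q\cdot x)\big)+a\cos2\pi\big\{k\cdot x+N\eta\chi(q\cdot x)\big\}\Big]\omega .
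$$

Since $\chi(tq\cdot\theta')=t/N$, we have $G'(t\theta')=S_t$ exactly, for $1\le t\le N$.

The difference $G'(x)-G(x)-a\omega\cos(2\pi k\cdot x)$ has the form $\Psi(x,k\cdot x,q\cdot x)\omega$. Here $\Psi$ is a function on $\mathbb T^{r+2}$ whose $C^j$ norm is $O(N|\delta|+aN|\eta|)$ for each $j$. Expanding $\Psi$ in a Fourier series and using (2.2), we get

$$
\|G'-G\|_s\le C\big\{a|k|^s+(N|\delta|+aN|\eta|)\max(|k|,|q|)^s\big\}. \tag{D.1}
$$

We shall also use a consequence of Chebyshev's inequality. Among $n$ pairwise independent uniform points of $\mathbb T$, at least one lies within $\epsilon<1/2$ of a given point, with probability at least $1-1/(2n\epsilon)$.

**Step 3: the exponent $s/(r+1-s)$, for $r\ge2$ and $s<1$.** Put $K=N^{1/(r+1-s)}L_N^3$. Consider the vectors $k$ with $|k|\le K$, whose first coordinate is a prime in $[K/2,K]$ and whose second coordinate lies in $[1,K/8]$.

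There are at least $cK^r/L_N$ of them. They are primitive and pairwise non-proportional, so the points $k\cdot\theta$ are pairwise independent and uniform. With probability tending to one, some such $k$ satisfies

$$
|k\cdot\theta-\lambda|\le L_N^2K^{-r}.
$$

Exchange the roles of the first two coordinates. In the same way, we find $q$ with $|q\cdot\theta-1/(2N)|\le L_N^2K^{-r}$.

The first two coordinates of $k$ and $q$ form a diagonally dominant matrix, whose inverse has norm at most $3/K$. We can therefore alter the first two coordinates of $\theta$ to obtain $\theta'$ with

$$
k\cdot\theta'=\lambda,\qquad q\cdot\theta'=\frac1{2N},\qquad|\delta|\le3L_N^2K^{-r-1}.
$$

Now $\eta=0$ and $N|\delta|K^s\le3L_N^{2-3(r+1-s)}\to0$. So (D.1) tends to zero as soon as $aK^s\to0$.

**Step 4: the two exponents for $r=1$ and $s<2/3$.** Let $K$ be a parameter of polynomial size in $N$. For integers $k\in[K/2,K]$, let $z_k\in[-1/2,1/2)$ represent $k\theta-\lambda$, and put $\theta_k=\theta-z_k/k$. Then $k\theta_k=\lambda$.

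The $z_k$ are pairwise independent and uniform. With probability tending to one, we can thus choose $k$ with $|z_k|\le L_N/K$. For this $k$, $|\theta_k-\theta|\le2L_N/K^2$.

*The exponent $3s/4$.* Take $K=N^{3/4}L_N$, $\theta'=\theta_k$ and $G'(x)=G(x)+a\omega\cos2\pi kx$. Then $\|G'-G\|_s\le aK^s$, and

$$
\sum_{t\le N}\|S_t-G'(t\theta')\|^2=O(N^3|\theta_k-\theta|^2)=O(L_N^{-2}).
$$

The difference of the signals is in the direction $\omega$. By Assumption 3.2, the total variation distance tends to zero. Again it suffices that $aK^s\to0$.

*The exponent $s\alpha$.* With $\alpha,\beta$ as in (C.7), take $K=N^\alpha L_N^3$ and $R=\lfloor N^\beta\rfloor$. For large $N$, $K\le R\le N$. By Dirichlet's theorem, some integer $1\le q\le R$ satisfies $|q\theta_k|\le1/R$.

We may assume that $q\ge R/L_N^2$. Indeed, for each fixed $k$, the point $\theta_k$ is uniform and independent of $z_k$. So the probability that some pair $(k,q)$ has $|z_k|\le L_N/K$, $q<R/L_N^2$ and $|q\theta_k|\le1/R$ is at most

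$$
K\cdot\frac{2L_N}K\cdot\frac R{L_N^2}\cdot\frac2R=\frac4{L_N}.
$$

Move $\theta_k$ by at most $2L_N^2/R^2$ to obtain $\theta'$ with $q\theta'=1/(2N)$. Then

$$
|\delta|\le4L_N^2/K^2,\qquad|\eta|\le2KL_N^2/R^2 .
$$

By (C.7),

$$
N|\eta|\to0,\qquad N|\delta|R^s=O(L_N^{-4}),\qquad aN|\eta|R^s=O(aN^{s\alpha}L_N^5).
$$

Hence (D.1) tends to zero if $a\le N^{-s\alpha}L_N^{-6}$.

**Step 5: case (ii).** This is the classical truncated second moment argument. Condition on $\theta$ and $X'$, and compare $S$ with the signal $G(t\theta)\in\mathcal F_r(s,L)$. Under the latter, the likelihood ratio is $\mathcal L=\int\mathcal L_\lambda\,d\lambda$, where

$$
\mathcal L_\lambda=\exp(Z_\lambda-v_\lambda/2),\qquad Z_\lambda=\frac a\sigma\sum_t\xi_t\cos2\pi t\lambda,\qquad v_\lambda=\operatorname{Var}Z_\lambda .
$$

For some $\epsilon\in(0,1)$, we have $v_\lambda\le2(1-\epsilon)L_N$ whenever $|2\lambda|\ge h$. Also $\operatorname{Cov}(Z_\lambda,Z_{\lambda'})=O(a^2/h)=o(1)$ whenever $|\lambda+\lambda'|\ge h$ and $|\lambda-\lambda'|\ge h$. Put

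$$
\widetilde{\mathcal L}=\int\mathcal L_\lambda\,1\{\mathcal L_\lambda\le N^{1-\epsilon/2}\}\,d\lambda .
$$

Under the law with density $\mathcal L_\lambda$, the variable $\log\mathcal L_\lambda$ is normal with mean $v_\lambda/2$ and variance $v_\lambda$. Therefore $E\widetilde{\mathcal L}\to1$. Separating the pairs $(\lambda,\lambda')$ as above gives

$$
E\widetilde{\mathcal L}^2\le e^{o(1)}+4hN^{1-\epsilon/2}\to1 .
$$

Thus $\widetilde{\mathcal L}\to1$ in $L^2$. Since $\widetilde{\mathcal L}\le\mathcal L$ and $E\mathcal L=1$, we conclude that $E|\mathcal L-1|\to0$. ∎

## References

Cerovecki, C., Characiejus, V. and Hörmann, S. (2023). The maximum of the periodogram of a sequence of functional data. *J. Amer. Statist. Assoc.* 118.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1.

Das, S., Saiki, Y., Sander, E. and Yorke, J. A. (2017). Quantitative quasiperiodicity. *Nonlinearity* 30.

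Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Fisher, R. A. (1929). Tests of significance in harmonic analysis. *Proc. R. Soc. Lond. A* 125.

Gakhar, H. and Perea, J. A. (2021). Sliding window persistence of quasiperiodic functions. arXiv:2103.04540.

Gassiat, E. and Lévy-Leduc, C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. *J. Time Ser. Anal.* 27.

Gutman, Y. and Hochman, M. (2008). On processes which cannot be distinguished by finite observation. *Israel J. Math.* 164.

Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. *Biometrika* 87.

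Hall, P. and Yin, J. (2003). Nonparametric methods for deconvolving multiperiodic functions. *J. R. Stat. Soc. B* 65.

Hörmann, S., Kokoszka, P. and Nisol, G. (2018). Testing for periodicity in functional time series. *Ann. Statist.* 46.

Juditsky, A. and Nemirovski, A. (2015). On detecting harmonic oscillations. *Bernoulli* 21.

Kavalieris, L. and Hannan, E. J. (1994). Determining the number of terms in a trigonometric regression. *J. Time Ser. Anal.* 15.

Ornstein, D. and Weiss, B. (2007). Entropy is the only finitely observable invariant. *J. Mod. Dyn.* 1.

Quinn, B. G. (1989). Estimating the number of terms in a sinusoidal regression. *J. Time Ser. Anal.* 10.

Sagawa, R., Liu, Y. and Patilea, V. (2026). An information criterion for detecting periodicities in functional time series. arXiv:2603.21161.

Vogt, M. and Linton, O. (2014). Nonparametric estimation of a periodic sequence in the presence of a smooth trend. *Biometrika* 101.

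Wang, X. (1993). An AIC type estimator for the number of cosinusoids. *J. Time Ser. Anal.* 14.
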